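\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\ee}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Stable Polynomial Interpolation on Parallel Hyperplanes:\\ A Classification of Convex Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
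\maketitle

\begin{abstract}
For $m,n\in\N$, a node set in $\R^m$ is \emph{layered} of degree $n$ if it consists of layered sets of degrees $n,n-1,\dots,0$ on $n+1$ parallel hyperplanes. On such nodes, interpolation of total degree $n$ splits recursively into $1$-dimensional problems. We determine, in every dimension, the convex bodies on which this scheme can be made stable. They are the \emph{towers}, which arise from an interval by repeatedly forming a prism, a cone or a truncated cone or, over a centrally symmetric base, a solid with a conic profile. In every tower we construct layered nodes with subexponential Lebesgue constants. In every other convex body all layered nodes have exponentially growing Lebesgue constants, and the interpolants of some analytic function diverge. In particular, ellipsoids are the only smooth convex bodies with stable layered nodes, and triangles and trapezoids are the only convex polygons. For $m\geq3$ we also show that, on an open and dense set of convex bodies, non-parallel hyperplanes fail as well.
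\end{abstract}

\section{Introduction}

The real polynomials in $m$ variables of degree at most $n$ form a space $\Pi_{m,n}$ of dimension $N(m,n)=\binom{m+n}{m}$. A set $P\subseteq\R^m$ of $N(m,n)$ nodes is \emph{generic} if every function $f$ has exactly one interpolant $I_Pf\in\Pi_{m,n}$ on $P$. Let $P$ lie in a \emph{convex body} $K$, i.e., a compact convex set with interior points, and let $\|\cdot\|_K$ be the maximum norm on $K$. The condition of the interpolation problem is then measured by the \emph{Lebesgue constant}
\[
\Lambda(P,K)=\sup\big\{\|I_Pf\|_K : f\in C(K),\ \|f\|_K\leq1\big\}.
\]
We call node sets $P_n\subseteq K$ of degrees $n\to\infty$ \emph{stable} if $\Lambda(P_n,K)^{1/n}\to1$. On stable nodes, the interpolants of every function analytic near $K$ converge at the geometric rate of best approximation \cite[Proposition~3]{BBCL}.

A classical way to obtain generic sets goes back to Berzolari \cite{Ber} and Radon \cite{Rad}, see also \cite{GS,GR}. One solves a problem of degree $n$ on a hyperplane and a problem of degree $n-1$ off it. Hecht, Cheeseman, Hoffmann and Sbalzarini \cite{HCHS} turned this splitting into a recursive algorithm, the PIP-SOLVER, which uses parallel hyperplanes on each level of the recursion. We call such node sets \emph{layered}. The later Newton schemes on subsets of tensor grids \cite{HGMSS} also use layered sets for total degree. In \cite[Sections~3 and~11.3]{HCHS} the authors ask for nodes that make interpolation numerically stable, and for the best conditioned decomposition. Behind these questions is a more basic one.

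\begin{problem}\label{prob}
Given a convex body $K\subseteq\R^m$, decide whether the hyperplanes, their order and the nodes can be chosen so that the resulting layered sets in $K$ are stable. If so, construct them.
\end{problem}

On the cube the answer is positive. There, subgrids formed from Leja-type sequences have Lebesgue constants of polynomial growth \cite{Cal,CCS}; see \cite{HH} for recent bounds. These arguments rest on the product structure of the domain. Other domains are much less understood, as the survey \cite[Sections~7 and~8]{BBCL} shows. On the simplex, for instance, the recursively defined nodes of \cite{Isa} show no numerical sign of subexponential growth. We know of no earlier result that rules out stable layered nodes on any convex body. Any such obstruction must come from the decomposition itself, because Fekete points satisfy $\Lambda(P,K)\leq N(m,n)$ on every $K$.

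Here we solve Problem~\ref{prob} for all convex bodies in all dimensions. The bodies with stable layered nodes form a finite-dimensional class, which contains boxes, simplices and balls. This class is familiar from another subject. It consists of the convex domains on which the method of Agahanov and Koornwinder \cite{Koo} builds orthogonal polynomials out of univariate ones; see also \cite{Dub,OX}. Our result says that for layered interpolation the algebraic conditions of that method are both sufficient and necessary.

\subsection{Outline}
Section~\ref{main} states the main result, and Section~\ref{prelim} collects elementary facts. In Section~\ref{oneD} we construct univariate nodes that are nested in two parameters at once. Section~\ref{suff} assembles them into stable nodes on towers. Section~\ref{psh} provides two lemmas on plurisubharmonic functions, which we use in Section~\ref{nec} to prove that no other convex body works. Section~\ref{arb} treats non-parallel hyperplanes. We give applications in Section~\ref{app} and list open questions in Section~\ref{conc}.

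\section{Main Result}\label{main}

\begin{definition}\label{layered}
Any $n+1$ distinct points on a line form a \emph{layered set of degree $n$}. For $m\geq2$, a set $P\subseteq\R^m$ is \emph{layered of degree $n$} if $P=P^0\cup\dots\cup P^n$, where $P^k$ is layered of degree $n-k$ in a hyperplane $E_k\cong\R^{m-1}$, and $E_0,\dots,E_n$ are distinct and parallel. We call $P^k$ the $k$-th \emph{layer}.
\end{definition}

The direction of the hyperplanes and their order are arbitrary. The directions and nodes inside different layers need not be related in any way.

\begin{definition}\label{tower}
A \emph{profile} on $[a,b]$ is a concave function $h\geq0$, $h\not\equiv0$, such that $h^2$ is a polynomial of degree at most $2$. The \emph{towers} in $\R$ are the compact intervals of positive length. For $m\geq2$, a \emph{tower} in $\R^m$ is an image under an invertible affine map of a set
\begin{equation}\label{towereq}
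\big\{(x,h(x)y) : a\leq x\leq b,\ y\in K'\big\},
\end{equation}
where $K'$ is a tower in $\R^{m-1}$, $h$ is a profile, and $h$ is affine or $K'=-K'$.
\end{definition}

The profiles $1$, $1+x$ and $\sqrt{1-x^2}$ on $[-1,1]$ generate boxes, simplices and balls. Cylinders, truncated cones, spherical caps and solid paraboloids are towers as well.

\begin{theorem}[Main Result]\label{mainT}
Let $K\subseteq\R^m$ be a convex body.
\begin{enumerate}
\item[i)] If $K$ is a tower, then for every $n\geq2$ there is a layered set $P_n\subseteq K$ of degree $n$ with
\[
\Lambda(P_n,K)\leq\exp\big(C_m\,n^{1-3^{-m}}\log n\big),
\]
where $C_m$ depends only on $m$. If $K$ is built from affine profiles only, then $n^{1-3^{-m}}$ can be replaced by $n^{2/3}$.
\item[ii)] If $K$ is not a tower, then there are $\theta>1$ and $n_0$, depending only on $K$, such that every layered set $P\subseteq K$ of degree $n\geq n_0$ satisfies
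\[
\Lambda(P,K)\geq\theta^n .
\]
Moreover, for every sequence of layered sets $P_n\subseteq K$ of degrees $n\to\infty$ there is a function $f$, analytic in a neighborhood of $K$, with $\limsup_n\|I_{P_n}f\|_K^{1/n}\geq\theta$.
\end{enumerate}
\end{theorem}

Thus, on a convex body that is not a tower, no choice of layered nodes avoids Runge's phenomenon.

\section{Layered Sets and Towers}\label{prelim}

We write points of $\R^m$ as $(x,y)\in\R\times\R^{m-1}$, and $K_x=\{y:(x,y)\in K\}$ for the slices of $K$.

\begin{lemma}\label{div}
Let $P$ be layered of degree $n$, with its $l$-th layer in the hyperplane $x=x_l$. If $Q\in\Pi_{m,n}$ vanishes on the layers $0,\dots,k$, then $Q$ is divisible by $(x-x_0)\cdots(x-x_k)$. In particular, $P$ is generic.
\end{lemma}

\begin{proof}
By induction on $m$, layer $0$ is generic in its hyperplane, so $x-x_0$ divides $Q$. The quotient has degree at most $n-1$ and vanishes on the layers $1,\dots,k$. Now repeat the argument.
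\end{proof}

The \emph{extremal function} $V_K$ of a convex body $K$ is the smallest function on $\C^m$ such that
\begin{equation}\label{BW}
|p(z)|\leq e^{\deg(p)V_K(z)}\|p\|_K\qquad\text{for all polynomials } p.
\end{equation}
It is continuous and vanishes on $K$ \cite[Chapter~5]{Kli}.

\begin{lemma}\label{normal}
Every tower is affinely equivalent to the image of $[-1,1]^m$ under the map $t\mapsto x$ given by
\begin{equation}\label{collapse}
x_i=t_iH_i,\qquad H_i=h_1(t_1)\cdots h_{i-1}(t_{i-1}),\qquad i=1,\dots,m.
\end{equation}
Here $h_1,\dots,h_{m-1}$ are profiles on $[-1,1]$, and all profiles that follow a non-affine one are even.
\end{lemma}

\begin{proof}
By induction, an affine map $y\mapsto Ay+y_0$ takes the base $K'$ in \eqref{towereq} to this form. If $h$ is affine, we apply the affine map $(x,y)\mapsto(x,Ay+h(x)y_0)$. Otherwise $K'=-K'$. If a body of the form \eqref{collapse} is centrally symmetric, then comparing opposite slices shows that its first profile is even and that its base is centrally symmetric. So all its profiles are even and its center is the origin. Hence $y_0=0$, and the same map applies.
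\end{proof}

\begin{lemma}\label{count}
Up to translation, at most countably many towers $K\subseteq\R^m$ have a given difference body $K-K$.
\end{lemma}

\begin{proof}
We argue by induction on $m$, the case $m=1$ being clear. If the profile in \eqref{towereq} vanishes at both ends, then it is even about the midpoint and not affine. So $K$ is centrally symmetric and is a translate of $\frac12(K-K)$. Otherwise the hyperplanes $x=\mathrm{const}$ are parallel to a facet of $K-K$, which leaves countably many directions. Fix one of them and fix linear coordinates adapted to it. After a translation,
\[
K=\{(x,\,xv+h(x)y):0\leq x\leq\ell,\ y\in K'\},
\]
where $\max h=1$ and the tower $K'$ has its centroid at the origin. The body $K-K$ determines $\ell$, and its slice at $0$ is $K'-K'$. By induction there are countably many choices for $K'$. Its slice at $\ell$ is $\ell v+h(\ell)K'-h(0)K'$, so $K'$ and $h$ determine $v$. It remains to show that there are only finitely many choices for $h$.

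Let $u\neq0$ be a linear form in $y$. The midpoint of the interval $u\cdot K_x$ is affine in $x$, because $h$ is affine or $K'=-K'$. So the widths of the slices of $K-K$ determine the function $g(\tau)=\max_x\big(h(x)+h(x+\tau)\big)$. We have
\[
\max_\tau\big(g(\tau)+p\tau\big)=\max_x\big(h(x)+px\big)+\max_x\big(h(x)-px\big).
\]
Differentiating twice in $p$, we see that $g$ determines the image of Lebesgue measure on $[0,\ell]$ under $|h'|$. If this image is a point mass, then $h$ is affine and there are at most two choices. Otherwise $h^2=Ax^2+Bx+C$ with $\Delta=B^2/4-AC>0$. Then $h'^2=A+\Delta/h^2$ and $h''=-\Delta/h^3$. Hence the image has the density $k(p)\sqrt\Delta\,(p^2-A)^{-3/2}$, where $k$ is a step function with values in $\{0,1,2\}$. This determines $A$ and leaves at most two values for $\Delta$. Further, $|h'(0)|$ is $0$, $\infty$ or a jump of $k$. So there are finitely many values for $C=\Delta/(h'(0)^2-A)$, and then for $B$.
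\end{proof}

\section{Weighted Interpolation in Dimension 1}\label{oneD}

Let $h$ be a profile on $[-1,1]$. On a tower we have to interpolate in all the spaces $h^k\Pi_{1,j-k}$, and the nodes have to be nested both in $k$ and in $j$. We first obtain this nesting for the limiting node densities. Our reference for potential theory is \cite{ST}, but we use the opposite sign and write $U_\nu(z)=\int\log|z-s|\,d\nu(s)$.

For $\alpha>0$ and $\kappa\geq0$ let $\nu=\nu(\alpha,\kappa)$ be the \emph{equilibrium measure} of mass $\alpha$ for the weight $h^\kappa$ on $[-1,1]$. It has a continuous potential, and for some constant $c$,
\begin{equation}\label{equi}
U_\nu+\kappa\log h\leq c\ \text{ on }[-1,1],\qquad U_\nu+\kappa\log h=c\ \text{ on }\supp\nu
\end{equation}
(see \cite[Chapter~I]{ST}). It is symmetric if $h$ is even. The measure $\nu(\alpha,0)$ is $\alpha$ times the arcsine distribution, and we set $\nu(0,\kappa)=0$. The following comparison is of a standard type, cf.~\cite{BR}.

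\begin{lemma}\label{mono}
If $\kappa'\leq\kappa$ and $\alpha+\kappa\leq\alpha'+\kappa'$, then $\nu(\alpha,\kappa)\leq\nu(\alpha',\kappa')$.
\end{lemma}

\begin{proof}
Call the two measures $\nu,\nu'$ and their constants $c,c'$. Extend $\log h$ to $\C$ as $\frac12\log|h^2|$. Up to a constant, this is the potential of a measure $\rho$ of mass at most $1$ on the zeros of $h^2$. Consider the inequality
\[
U_\nu+(\kappa-\kappa')\log h-c\leq U_{\nu'}-c'.
\]
By \eqref{equi} it holds $\nu'$-almost everywhere. The mass of $\nu+(\kappa-\kappa')\rho$ is at most $\alpha'$, so the principle of domination \cite[Theorem~II.3.2]{ST} extends the inequality to $\C$. By \eqref{equi} again, it is an equality $\nu$-almost everywhere. De la Vall\'ee Poussin's theorem \cite[Theorem~IV.4.5]{ST} states that if one potential plus a constant is at most another in a domain where both are finite, then the corresponding measures obey the same inequality on the set of equality. Applied off the zeros of $h^2$, it gives $\nu\leq\nu'$.
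\end{proof}

\begin{proposition}\label{nodes}
Let $n\geq2$, let $1\leq B\leq n^{1/3}$ be an integer, and put $L=2B^2+1$. There are sets $X_{k,j}\subseteq(-1,1)$, $0\leq k\leq j\leq n$, with the following properties.
\begin{enumerate}
\item[i)] $\#X_{k,j}=j-k+1$ and $X_{k+1,j}\subseteq X_{k,j}\subseteq X_{k,j+1}$, whenever these sets are defined.
\item[ii)] Interpolation on $X_{k,j}$ by the space $h^k\Pi_{1,j-k}$ has norm at most $\exp\big(C(n/B)\log n\big)$ on $C[-1,1]$, with an absolute constant $C$.
\item[iii)] If $h$ is even, $L$ divides $j+1$ and $j-k$ is odd, then $X_{k,j}=-X_{k,j}$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Rounding the measures.} Choose a multiple $M$ of $2B$ with $8n\leq M\leq10n$. The nodes will be \emph{grid points} $\cos\frac{(2l-1)\pi}{2M}$, $1\leq l\leq M$. Divide $[-1,1]$ into consecutive intervals $A_1,\dots,A_{2B}$ of equal arcsine measure. In each of them list the grid points in order of non-increasing $h$. If $h$ is even, use mirrored lists in mirrored intervals.

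For multiples $J\leq n+L$ of $L$ and for $0\leq\alpha\leq J+2B$ put
\[
\mu_{\alpha,J}=\nu\big(\alpha,\ \max\{0,(1-1/B)J-\alpha\}\big).
\]
By Lemma~\ref{mono}, $\mu_{\alpha,J}$ increases with $\alpha$ and is at most $6n$ times the arcsine distribution. Since $L\geq2B^2$, the lemma also gives $\mu_{\alpha+2B,J}\leq\mu_{\alpha+L,J+L}$. Let $W_{\alpha,J}$ consist of the first $\lfloor\mu_{\alpha,J}(A_b)\rfloor$ grid points of each $A_b$. These sets satisfy the inclusions corresponding to the inequalities just stated, and $\alpha-2B\leq\#W_{\alpha,J}\leq\alpha$.

Choose a list $\pi_J$ of grid points that has all the sets $W_{\alpha,J}$ as initial segments. If $h$ is even, let it consist of consecutive pairs $\pm x$. For $0\leq k\leq J$ let $Y_{k,J}$ be the set of its first $J-k$ entries, and let $Y_{k,J}=\emptyset$ for $k>J$. With $\alpha=J-k\geq0$ we get
\begin{equation}\label{incl}
Y_{k,J}\subseteq W_{\alpha+2B,J}\subseteq W_{\alpha+L,J+L}\subseteq Y_{k,J+L}.
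\end{equation}

\emph{Filling in the other degrees.} For $0<\beta<L$ and $k\leq J+\beta$, obtain $Y_{k,J+\beta}$ from $Y_{k,J}$ by adding the missing entries of $\pi_{J+L}$, in their order, until there are $J+\beta-k$ points. By \eqref{incl}, the same rule for $\beta=L$ would produce $Y_{k,J+L}$. Hence $Y$ increases with its second index. The set $Y_{k+1,J+\beta}$ is the union of $Y_{k+1,J}$ and an initial segment of $\pi_{J+L}$. The union of $Y_{k,J}$ with that segment has at most $J+\beta-k$ points, so it is contained in $Y_{k,J+\beta}$. Hence $Y$ decreases with its first index. The sets $X_{k,j}=Y_{k,j+1}$ thus satisfy i) and iii).

\emph{The estimate.} Fix $X=X_{k,j}$ and let $J$ be the least multiple of $L$ with $J\geq j+1$. Put $\nu=\mu_{J-k+2B,J}$ and $W=W_{J-k+2B,J}$. Then $X\subseteq W$ and $\#(W\setminus X)\leq L+2B$. The measure $\nu$ satisfies \eqref{equi} with an exponent $\kappa$ such that $0\leq k-\kappa=\Oc(n/B)$. We claim that for $x\in X$ and for $t,t'$ in a common interval $A_b$,
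\begin{equation}\label{pot}
\sum_{x'\in X\setminus\{x\}}\log|t-x'|\leq U_\nu(t')+\Oc\big((n/B)\log n\big),
\end{equation}
and that the reverse inequality holds as well if $t=x$.

The intervals $A_{b'}$ with $|b-b'|\leq1$ contribute $\Oc((n/B)\log n)$ in absolute value to $U_\nu(t')$, by the bound on the density of $\nu$. They contain $\Oc(n/B)$ grid points, whose mutual distances are at least a constant times $n^{-2}$. So their contribution to the sum is at most $\Oc(n/B)$, and for $t=x$ it is at least $-\Oc((n/B)\log n)$. For $|b-b'|\geq2$, the identity $\cos\vartheta-\cos\varphi=-2\sin\frac{\vartheta+\varphi}2\sin\frac{\vartheta-\varphi}2$ shows that $\log|t-s|$ is $\Oc(\log n)$ on $A_b\times A_{b'}$ and oscillates there by $\Oc(1/|b-b'|)$. Replacing $\nu$ by the counting measure of $W$ on these intervals therefore costs $\Oc((n/B+B)\log n)$. Omitting the points of $W\setminus(X\setminus\{x\})$ costs $\Oc(B^2\log n)$. Since $B^2\leq n/B$, the claim follows.

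Let $x$ be the $r$-th grid point of $A_b$, so that $r\leq\nu(A_b)$. By concavity, $\{t\in A_b:h(t)>h(x)\}$ is an interval. It contains fewer than $r$ grid points, so its $\nu$-measure is at most $6nr/M<r$. Hence there is $t'\in A_b\cap\supp\nu$ with $h(t')\leq h(x)$. Now consider the Lagrange function of $x$,
\[
\Big(\frac{h(t)}{h(x)}\Big)^{k-\kappa}\ \frac{h(t)^\kappa\prod_{x'\in X\setminus\{x\}}(t-x')}{h(x)^\kappa\prod_{x'\in X\setminus\{x\}}(x-x')}.
\]
By \eqref{equi} and \eqref{pot}, the logarithm of the modulus of the last numerator is at most $c+\Oc((n/B)\log n)$. Using $t'$, that of the last denominator is at least $c-\Oc((n/B)\log n)$. Finally, $h(t)/h(x)=\Oc(n^2)$ by concavity. Summing over $x\in X$ proves ii).
\end{proof}

\begin{example}
For the ball and the simplex the measures are elementary. Put $j=\alpha+\kappa$. For $h=\sqrt{1-t^2}$, and for $h=r=(1+t)/2$, the measure $\nu(\alpha,\kappa)$ is
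\[
\frac{\sqrt{j^2(1-t^2)-\kappa^2}}{\pi(1-t^2)}\,dt\qquad\text{and}\qquad\frac{\sqrt{j^2r-\kappa^2}}{\pi r\sqrt{1-r}}\,dr,
\]
respectively, restricted to where the numerator is real. The construction only requires rounding integrals of these densities and sorting.
\end{example}

\section{Stable Nodes on Towers}\label{suff}

Let $K$ be given by \eqref{collapse}, set $h_m=1$, and fix $n\geq2$. Let $X^i_{k,j}$ be the sets of Proposition~\ref{nodes} for the profile $h_i$, with a parameter $B_i$ chosen below. Define $P_n$ as the image under \eqref{collapse} of
\begin{equation}\label{Pn}
\big\{t:\ t_i\in X^i_{n_i,n_{i-1}}\ (1\leq i\leq m)\ \text{ for some }\ n=n_0\geq n_1\geq\dots\geq n_m=0\big\}.
\end{equation}
For each $d\in\{0,\dots,n\}$ there is exactly one $t_1$ such that $d$ is the largest $k$ with $t_1\in X^1_{k,n}$. Since the sets increase with their second index, the slice of \eqref{Pn} over this $t_1$ has the same form, in one variable fewer and with $d$ in place of $n$. As all profiles are positive on $(-1,1)$, induction shows that $P_n$ is layered of degree $n$.

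For affine profiles, stability follows from the usual telescoping of nested interpolation operators. A non-affine profile couples only degrees of equal parity, and telescoping fails. We replace it by short triangular systems, which are cut off by the symmetric sets of Proposition~\ref{nodes}\,iii).

\begin{theorem}\label{upper}
With $B_i=\lfloor n^{3^{-i}}\rfloor$ we have $\log\Lambda(P_n,K)\leq C_m\,n^{1-3^{-m}}\log n$. If all profiles are affine and $B_i=\lfloor n^{1/3}\rfloor$, then $\log\Lambda(P_n,K)\leq C_m\,n^{2/3}\log n$.
\end{theorem}

\begin{proof}
For $0\leq i\leq m$ and $0\leq k\leq n$ let $\Fc^i_k$ be the space of functions $H_{i+1}^k\,p(x_1,\dots,x_i)$ with $\deg p\leq n-k$. We regard them as functions on $[-1,1]^i$, with the maximum norm. Thus $\Fc^0_k=\R$ and $\Fc^m_0=\Pi_{m,n}$. Let $Z^0_k$ be a point. Since $H_{i+1}^kx_i^{j-k}=H_i^j\,h_i(t_i)^k\,t_i^{j-k}$, the spaces obey the first of the following recursions, and we define node sets by the second:
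\[
\Fc^i_k=\bigoplus_{j=k}^n\Fc^{i-1}_j\otimes h_i^k\,t_i^{j-k},\qquad Z^i_k=\bigcup_{j=k}^nZ^{i-1}_j\times X^i_{k,j}.
\]
The set $Z^m_0$ is \eqref{Pn}. We estimate inductively numbers $\lambda_i\geq0$ such that
\[
\|F\|\leq e^{\lambda_i}\max_{Z^i_k}|F|\qquad\text{for all $k$ and all } F\in\Fc^i_k,
\]
starting from $\lambda_0=0$.

Fix $i$ and $k$. Write $t=t_i$ and $X^i_{k,j}=\{z_k,\dots,z_j\}$, and put $N_j(t)=h_i(t)^k\prod_{k\leq l<j}(t-z_l)$. We choose indices $k=j_0<j_1<\dots<j_r=n+1$, with gaps at most $G$, according to two cases.
\begin{enumerate}
\item[a)] The profiles $h_1,\dots,h_{i-1}$ are affine. Then $H_i$ is an affine function of $x$, so $\Fc^{i-1}_{j+1}\subseteq\Fc^{i-1}_j$. We take all indices, and $G=1$.
\item[b)] One of $h_1,\dots,h_{i-1}$ is not affine. Then $h_i$ is even. If $h_l(t)^2=\alpha t^2+\beta t+\gamma$, then $H_{l+1}^2=\alpha x_l^2+\beta x_lH_l+\gamma H_l^2$. By Lemma~\ref{normal}, for each $l$ either $H_l$ is affine or $\beta=0$. Hence $H_i^2$ is a polynomial in $x$ of degree at most $2$, and $\Fc^{i-1}_{j+2}\subseteq\Fc^{i-1}_j$. The number $L=2B_i^2+1$ is odd. So by Proposition~\ref{nodes}\,iii) we can choose the indices with $G=2L$ such that $\prod_{k\leq l<j_s}(t-z_l)$ is an even polynomial for every $s<r$.
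\end{enumerate}
The functions $N_{j_s}t^{j-j_s}$, $j_s\leq j<j_{s+1}$, arise from the functions $h_i^kt^{j-k}$ by a triangular change of basis. In case b) it preserves parity. So in both cases every $F\in\Fc^i_k$ can be written as
\[
F(\zeta,t)=\sum_{s<r}N_{j_s}(t)\sum_{j_s\leq j<j_{s+1}}g_j(\zeta)\,t^{j-j_s},\qquad g_j\in\Fc^{i-1}_j .
\]

Assume that $|F|\leq1$ on $Z^i_k$. Let $j_s\leq j<j_{s+1}$ and $\zeta\in Z^{i-1}_j$, and let $c_j(\zeta)$ be the divided difference of $F(\zeta,\cdot)/h_i^k$ at $z_k,\dots,z_j$. Then $c_j(\zeta)N_j$ is the difference of the weighted interpolants of $F(\zeta,\cdot)$ on $X^i_{k,j}$ and on $X^i_{k,j-1}$, the latter being zero if $j=k$. Therefore
\[
|c_j(\zeta)|\,\|N_j\|\leq2\exp\big(C(n/B_i)\log n\big).
\]
The function $N_{j_s}^2$ is a polynomial of degree at most $2n$. By Markov's inequality it is at least half its maximum on an interval of length $1/(8n^2)$. This interval contains a point at distance at least a constant times $n^{-3}$ from all $z_l$. Hence $\|N_j\|\geq n^{-\Oc(G)}\|N_{j_s}\|$, and
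\[
|c_j(\zeta)|\,\|N_{j_s}\|\leq A:=\exp\big(\Oc(n/B_i+G)\log n\big).
\]

The blocks before the $s$-th have too low a degree to contribute to $c_j(\zeta)$, and the later blocks vanish at $z_k,\dots,z_j$. Thus
\[
c_j(\zeta)=g_j(\zeta)+\sum_{j<l<j_{s+1}}g_l(\zeta)\,[z_{j_s},\dots,z_j]\,t^{l-j_s}.
\]
The divided difference on the right is a complete symmetric polynomial of degree $l-j$ in at most $G$ numbers from $[-1,1]$. Its modulus is at most $G^{l-j}$. For $a_j=\|g_j\|\,\|N_{j_s}\|$ the induction hypothesis now gives
\[
a_j\leq e^{\lambda_{i-1}}\Big(A+\sum_{j<l<j_{s+1}}G^{l-j}a_l\Big).
\]
By downward induction within the block, $a_j\leq A\,(2Ge^{\lambda_{i-1}})^{j_{s+1}-j}$. Since $\|F\|\leq\sum_ja_j$, we may take
\[
\lambda_i=G\lambda_{i-1}+\Oc\big((n/B_i+G)\log n\big).
\]
If all profiles are affine, then $G=1$ on every level and the second assertion follows. In general $G=\Oc(n^{2\cdot3^{-i}})$. As $2\cdot3^{-i}+1-3^{-(i-1)}=1-3^{-i}$, we obtain $\lambda_i=\Oc(n^{1-3^{-i}}\log n)$. Finally, $\Lambda(P_n,K)\leq e^{\lambda_m}$.
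\end{proof}

\section{Plurisubharmonic Functions}\label{psh}

For the standard facts used in this section see \cite{Hor,Kli}. The first lemma is an infinitesimal relative of Forelli's theorem \cite{For} on functions that are harmonic on complex lines through a point. It is the source of the conic profiles.

\begin{lemma}\label{forelli}
Let $W$ be plurisubharmonic on $\C^2$ with $W(0)\geq0$. Let $J\subseteq\R$ be a compact interval of positive length, $g$ a continuous function on $J$, and $d\geq1$ an integer. Assume that, uniformly for $x\in J$,
\[
W(z,xz)\leq\re\big(g(x)z^d\big)+o(|z|^d)\qquad(z\to0,\ z\in\C).
\]
Then $g$ is a polynomial of degree at most $d$.
\end{lemma}

\begin{proof}
Let $E_r=\{(z,xz):|z|\leq r,\ x\in J\}$. If a polynomial is bounded by $1$ on $E_r$, then so are its homogeneous parts. By \eqref{BW} for the interval $J$, its part of degree $l$ is at most $(C|\zeta|/r)^l$ at every $\zeta\in\C^2$. So the polynomial is bounded by $2$ on the ball of radius $r/(2C)$. Passing to powers, we see that this ball lies in the polynomial hull of $E_r$. Consequently, every plurisubharmonic function on $\C^2$ is bounded above on the ball by its maximum on $E_r$.

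We apply this to $W$ and to its average $\overline W(\zeta)=\frac1{2\pi}\int_0^{2\pi}W(e^{i\vartheta}\zeta)\,d\vartheta\geq W(0)$. As $\zeta\to0$ we get $W(\zeta)\leq C'|\zeta|^d$ and $0\leq\overline W(\zeta)\leq o(|\zeta|^d)$. The functions $W_r(\zeta)=r^{-d}W(r\zeta)$ are therefore locally uniformly bounded above, and $W_r(0)=0$. Along some sequence $r\to0$ they converge in $L^1_{\rm loc}$ to a plurisubharmonic function $W_0\leq C'|\zeta|^d$ whose average $\overline{W_0}$ vanishes. The positive measure $\Delta W_0$ then has mass zero on all balls about the origin. So $W_0$ is pluriharmonic and $W_0(0)=0$. By the bound on $W_0$, it is the real part of a homogeneous polynomial $R$ of degree $d$.

By Hartogs' lemma, $W_r\leq\re R+o(1)$ locally uniformly along our sequence. For $x\in J$, the sub-mean inequality on the circle $|z|=1$ now shows that
\[
\min\big\{\re\big(g(x)z^d\big),\ \re\big(R(1,x)z^d\big)\big\}
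\]
has non-negative mean. Both entries have mean zero, so $g(x)=R(1,x)$.
\end{proof}

The second lemma describes $V_{K'}$ near a real point at infinity. Its proof uses the method of inscribed ellipses \cite{BLM,Sar}. Let $K'\subseteq\R^d$ be a convex body and $D=\frac12(K'-K')$. For every $e\in\partial D$ there is a chord $[y_e-e,\,y_e+e]\subseteq K'$. We call $e$ \emph{regular} if $D$ has a unique supporting hyperplane $\{u\cdot y=1\}$ at $e$ and $y_e$ is an interior point of $K'$. In that case $u\cdot K'=[u\cdot y_e-1,\,u\cdot y_e+1]$. Almost every boundary point of $D$ has a unique supporting hyperplane, and the directions of the segments in $\partial K'$ form a null set \cite{ELR}. Hence the regular points are dense in $\partial D$, and their half-spaces $\{u\cdot y\leq1\}$ intersect in $D$.

\begin{lemma}\label{expand}
Let $e$ be regular. Then, uniformly for $y$ in compact subsets of $\R^d$,
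\[
V_{K'}(y_e+y+se)\leq\log|2s|+\re\frac{u\cdot y}{s}+o(1/|s|)\qquad(s\to\infty,\ s\in\C).
\]
\end{lemma}

\begin{proof}
We may assume that $y_e=0$. Replacing $s$ by $s+u\cdot y$, we may also assume that $u\cdot y=0$. Write $s=e^{i\gamma}/\ee$, fix $\eta>0$ and put $\tau=\log(2/\ee)+\eta\ee$. We have to show that $V_{K'}(y+se)\leq\tau$ for small $\ee$. By compactness it suffices to do this for $(y,\gamma)$ in a neighborhood of a given pair.

Let $T_\pm$ be the open cones generated by the interior of $K'\mp e$. The convex cone $T_+-T_-$ is generated by the interior of $K'-K'-2e$. By regularity it is the half-space $\{v:u\cdot v<0\}$. So the vector $v=y\cos\gamma-\eta e$ can be written as $\frac12(v_+-v_-)$ with $v_\pm\in T_\pm$. Let $b=\frac12(v_++v_-)$, so that $b\pm v\in T_\pm$. This persists, with the same $b$, for nearby $(y,\gamma)$. Consider the entire curve
\[
\Gamma(\zeta)=\ee b+\frac{\cosh\zeta}{\cosh\tau}\big(y+(\re s)e-\ee b\big)+i\,\frac{\sinh\zeta}{\sinh\tau}(\im s)e,\qquad\Gamma(\tau)=y+se.
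\]
Both $1/\cosh\tau$ and $1/\sinh\tau$ equal $\ee(1-\eta\ee+\Oc(\ee^2))$. With $\psi=\vartheta-\gamma$ we find the real ellipse
\[
\Gamma(-i\vartheta)=e\cos\psi+\ee\big(b+v\cos\psi-y\sin\gamma\sin\psi\big)+\Oc(\ee^2).
\]
For $\psi$ close to $0$ or $\pi$, this point is $|\cos\psi|\,(\pm e+\ee v')$ with $v'$ in a fixed compact subset of $T_\pm$. It lies in $K'$ for small $\ee$, because $\pm e+\ee v'\in K'$ and $0\in K'$. For the remaining $\psi$, the point $e\cos\psi$ stays in a compact subset of the interior of $K'$. Thus the whole ellipse lies in $K'$. For any polynomial $p$, the function $e^{-\zeta\deg p}\,p(\Gamma(\zeta))$ is a polynomial in $e^{-\zeta}$. The maximum principle gives $|p(\Gamma(\tau))|\leq e^{\tau\deg p}\|p\|_{K'}$.
\end{proof}

\section{Rigidity of Layered Interpolation}\label{nec}

We work with a weak form of stability, which is inherited by slices.

\begin{definition}
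Let $P_n$ be generic sets of degree $n$, where $n$ runs through an infinite set. They are \emph{tame} for a convex body $K$ if $\max_{p\in P_n}\dist(p,K)\to0$ and if, for every $\delta>0$ and all large $n$,
\[
\|I_{P_n}f\|_K\leq e^{\delta(n+\deg f)}\|f\|_K\qquad\text{for all polynomials } f.
\]
\end{definition}

Tameness is affinely invariant. By \eqref{BW} it is also preserved if the sets $P_n$ are moved by rotations that tend to the identity while $K$ stays fixed.

In the next lemma, $[a,b]$ is the range of $x$ on $K$. The $\omega_n(x)$ are monic polynomials of degree at most $n$ with real zeros in a fixed bounded set. We assume that $\frac1n$ times their zero counting measures converge weakly to a measure $\sigma$.

\begin{lemma}\label{local}
\begin{enumerate}
\item[i)] Let the sets $P_n$ be tame for $K$, and let $\xi_n\to\xi\in[a,b]$ be real. Let $M>U_\sigma(\xi)$ and $\eta>0$, and let $Y\subseteq\R^{m-1}$ be a bounded neighborhood of $K_\xi$. For all large $n$ and every polynomial $p(y)$ there is $Q\in\Pi_{m,n}$ with
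\[
\|Q\|_K\leq e^{nM+\eta\deg p}\|p\|_Y
\]
that equals $\omega_n(x)p(y)$ at all nodes where $x=\xi_n$ or $\omega_n(x)=0$.
\item[ii)] Let $x'_n\to x\in[a,b]$ be complex and $U_\sigma(x)>-\infty$. Uniformly for all $q$ with $\omega_nq\in\Pi_{m,n}$,
\[
\|q(x'_n,\cdot)\|_{K_x}\leq e^{-nU_\sigma(x)+o(n)}\,\|\omega_nq\|_K .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
i) Let $U_\sigma(\xi)<M'<M$ and $d=\deg p$. By upper semicontinuity there is $\rho>0$ such that $K_x\subseteq Y$ and $|\omega_n(x)|\leq e^{nM'}$ for $|x-\xi|\leq\rho$ and large $n$. On all of $K$ we have $|\omega_np|\leq C^{n+d}\|p\|_Y$. Put
\[
f=\omega_n(x)\,p(y)\Big(1-\frac{(x-\xi_n)^2}{(b-a+1)^2}\Big)^{A(n+d)}.
\]
For a large integer $A$, independent of $n$ and $p$, we get $\|f\|_K\leq e^{nM'}\|p\|_Y$. Take $Q=I_{P_n}f$ and use tameness with $\delta=\min\{\eta,M-M'\}/(2A+2)$.

ii) Let $y\in K_x$ and apply the sub-mean inequality to $\log|q(\cdot,y)|=\log|\omega_nq(\cdot,y)|-\log|\omega_n|$ on the circle of radius $r$ about $x'_n$. By \eqref{BW}, the first term is at most $\log\|\omega_nq\|_K+n\delta(r)$ for large $n$, where $\delta(r)\to0$ as $r\to0$. The mean of $\frac1n\log|\omega_n|$ tends to $\int\log\max\{r,|x-s|\}\,d\sigma(s)\geq U_\sigma(x)$.
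\end{proof}

\begin{theorem}\label{rigid}
If a convex body $K\subseteq\R^m$ has a tame sequence of layered sets, then $K$ is a tower.
\end{theorem}

\begin{proof}
We use induction on $m$; for $m=1$ there is nothing to prove. We pass to subsequences freely. The normals of the hyperplanes may be assumed to converge. After small rotations, the $l$-th layer of $P_n$ then lies in a hyperplane $x=x_l$, where $x_l$ depends on $n$.

Fix $0<t<1$, and put $k=\lfloor tn\rfloor$ and $j=n-k$. We may assume that $\frac1n\sum_{l\leq k}\delta_{x_l}$ converges to a measure $\sigma$ of mass $t$. Its support $S$ lies in $[a,b]$. For a linear form $u\neq0$ in $y$, let $w_x(u)$ be half the length of the interval $u\cdot K_x$. This is a continuous concave function of $x\in[a,b]$, positive on $(a,b)$. Put
\[
\Phi_u(x)=U_\sigma(x)+(1-t)\log\big(w_x(u)/2\big).
\]

\emph{Step 1: test polynomials.} Let $\xi\in S$ and choose indices $i=i(n)\leq k$ with $x_i\to\xi$. We apply Lemma~\ref{local}\,i) with $\xi_n=x_i$ and
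\[
\omega_n(x)=\prod_{l\leq k,\ l\neq i}(x-x_l).
\]
For $p$ we take the monic Chebyshev polynomial of degree $j$ in the variable $u\cdot y$, for an interval slightly larger than $u\cdot K_\xi$. The polynomial $Q-\omega_np\in\Pi_{m,n}$ vanishes on the layers $0,\dots,k$. By Lemma~\ref{div}, $Q=\omega_nq_n$ with
\begin{equation}\label{qn}
q_n(x,y)=p(y)+(x-x_i)\,r(x,y),\qquad\deg r\leq j-1.
\end{equation}
Thus $q_n$ has total degree $j$, and on \emph{every} slice its leading form is $(u\cdot y)^j$. The monic Chebyshev polynomial on an interval of length $2w$ has norm $2(w/2)^j$. Letting $M\downarrow U_\sigma(\xi)$, $\eta\downarrow0$ and $Y\downarrow K_\xi$ slowly with $n$, we obtain $\limsup\frac1n\log\|\omega_nq_n\|_K\leq\Phi_u(\xi)$. By Lemma~\ref{local}\,ii),
\begin{equation}\label{key}
\limsup_n\frac1n\log\|q_n(x'_n,\cdot)\|_{K_x}\leq\Phi_u(\xi)-U_\sigma(x)
\end{equation}
whenever $x'_n\to x\in[a,b]$ and $U_\sigma(x)>-\infty$.

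\emph{Step 2: the slices have proportional widths.} Restrict $q_n(x,\cdot)$ to a segment in $K_x$ on which $u\cdot y$ runs through $u\cdot K_x$. This gives a monic polynomial of degree $j$ in $u\cdot y$, so $\|q_n(x,\cdot)\|_{K_x}\geq(w_x(u)/2)^j$. Comparison with \eqref{key} yields
\begin{equation}\label{max}
\Phi_u(x)\leq\Phi_u(\xi)\qquad\text{for all } x\in[a,b],\ \xi\in S,\ u\neq0.
\end{equation}
So $\Phi_u$ is finite and constant on $S$. In particular $\sigma$ has no atoms. On a gap of $S$, the function $\Phi_u$ would be strictly concave, and continuous up to the endpoints by monotone convergence. This contradicts \eqref{max}, so $S$ is an interval of positive length.

Suppose that $\beta=\max S<b-\ee$, and put $x=b-\ee/2$ and $\ee'=\ee/(2(b-a))$. Then
\[
\Phi_u(x)-\Phi_u(\beta)\geq t\log(1+\ee')+(1-t)\log\ee',
\]
which is positive for $t$ close to $1$. The left end of $S$ is treated in the same way. Hence $S$ contains any given compact subinterval of $(a,b)$ once $t$ is close to $1$.

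Since $\Phi_u$ is constant on $S$, the ratio $w_x(u)/w_{x'}(u)$ does not depend on $u$ for $x,x'\in S$. Letting $t\to1$, we find a symmetric convex body $D\subseteq\R^{m-1}$ and a positive concave function $h$ such that
\[
K_x-K_x=2h(x)D\qquad\text{for } a<x<b.
\]

\emph{Step 3: the slices are homothetic towers.} Let $\xi\in S\cap(a,b)$ and $x_i\to\xi$ as before. Now use $\omega_n=\prod_{l<i}(x-x_l)$. Along a subsequence, its normalized zero counting measures converge to some $\sigma'\leq\sigma$, and so $U_{\sigma'}(\xi)>-\infty$. For any polynomial $p(y)$, the polynomial $Q$ of Lemma~\ref{local}\,i) is divisible by $\omega_n$. The restriction of $Q/\omega_n$ to $x=x_i$ has degree at most $n-i$, so it is the interpolant $I'p$ of $p$ on the $i$-th layer. Both parts of the lemma, together with \eqref{BW} for $K_\xi$, give
\[
\|I'p\|_{K_\xi}\leq e^{\eta(n+\deg p)}\|p\|_{K_\xi}
\]
for every $\eta>0$, all large $n$ and all $p$. The nodes of these layers approach $K_\xi$, and their degrees are $n-i\geq(1-t)n$. So the layers are tame for $K_\xi$, and $K_\xi$ is a tower by induction. This holds for all $\xi\in(a,b)$.

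Let $c(x)$ be the centroid of $K_x$. The towers $(K_x-c(x))/h(x)$ depend continuously on $x\in(a,b)$ and all have the difference body $2D$. By Lemma~\ref{count} they form a countable connected set in the Hausdorff metric, which must be a single point. Therefore
\[
K_x=c(x)+h(x)K'\qquad(a<x<b)
\]
for one tower $K'$ with $K'-K'=2D$.

\emph{Step 4: a limit function.} Let $e\in\partial D$ be regular, with $u$ and $y_e$ as in Section~\ref{psh}, so that $w_x(u)=h(x)$. Take the polynomials $q_n$ of Step~1 for this $u$ and some $\xi\in S$, and put
\[
W_n(z,z')=\frac1j\log\big|z^j\,q_n(z'/z,\,e/z)\big|.
\]
The expression inside the modulus is a polynomial on $\C^2$. By \eqref{qn} its value at the origin is $(u\cdot e)^j=1$. We have $\|\omega_nq_n\|_K\leq C^n$, and $|\omega_n|\geq1$ on a fixed large circle. So by \eqref{BW} and Cauchy's estimates the coefficients of $q_n$ grow at most exponentially. Hence the $W_n$ are locally uniformly bounded above. The upper semicontinuous regularization $W$ of $\limsup W_n$ is plurisubharmonic, and $W(0)\geq0$.

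For $x\in S\cap(a,b)$, the right side of \eqref{key} equals $(1-t)\log(h(x)/2)$. As \eqref{key} allows any complex sequence $x'_n\to x$, we conclude with \eqref{BW} that
\begin{equation}\label{Wbound}
W(z,xz)\leq\log|z|+\log\frac{h(x)}2+V_{K'}\Big(\frac{e/z-c(x)}{h(x)}\Big)\qquad(z\neq0).
\end{equation}

\emph{Step 5: the first-order term.} Apply Lemma~\ref{expand} with $s=1/(zh(x))$. Uniformly for $x$ in compact subintervals of $S\cap(a,b)$, it turns \eqref{Wbound} into
\[
W(z,xz)\leq-\re\big[\big(u\cdot c(x)+h(x)\,u\cdot y_e\big)z\big]+o(|z|).
\]
By Lemma~\ref{forelli} with $d=1$, and after letting $t\to1$, the function
\begin{equation}\label{affine}
x\longmapsto u\cdot c(x)+h(x)\,u\cdot y_e\quad\text{is affine on }(a,b).
\end{equation}
Let $\Uc$ be the set of the forms $u$ that belong to regular points. It contains a basis. If $h$ is affine, then \eqref{affine} shows that $c$ is affine. A shear removes $c$, and $K$ is a tower.

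\emph{Step 6: the second-order term.} Suppose that $h$ is not affine. Recall that $u\cdot y_e$ is the midpoint of $u\cdot K'$. Translate $K'$, and adjust $c$ accordingly, so that this midpoint is $0$ for all $u$ in a basis chosen from $\Uc$. Then $c$ is affine by \eqref{affine}. Since $h$ is not affine, \eqref{affine} now forces $u\cdot y_e=0$ for all $u\in\Uc$. Hence $K'\subseteq\bigcap_{u\in\Uc}\{u\cdot y\leq1\}=D$. As $K'$ and $D$ have the same widths, $K'=D=-K'$.

After a shear we have $c=0$, and we repeat Step~4 in the new coordinates. Since $[-e,e]\subseteq K'$, we have $V_{K'}(se)\leq\log|s+\sqrt{s^2-1}|$. So \eqref{Wbound} becomes
\[
W(z,xz)\leq\log\Big|\frac{1+\sqrt{1-h(x)^2z^2}}2\Big|=-\re\Big(\frac{h(x)^2}4z^2\Big)+\Oc(|z|^4).
\]
By Lemma~\ref{forelli} with $d=2$, and after letting $t\to1$, the function $h^2$ is a polynomial of degree at most $2$ on $(a,b)$. Thus $h$ extends to a profile on $[a,b]$, and $K$ is a tower.
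\end{proof}

We can now prove the main result.

\begin{proof}[Proof of Theorem~\ref{mainT}]
Lebesgue constants are affinely invariant, so i) follows from Lemma~\ref{normal} and Theorem~\ref{upper}.

Let $K$ be a convex body that is not a tower. We claim that there are $\delta>0$ and $n_0$ such that every layered set $P\subseteq K$ of degree $n\geq n_0$ admits a polynomial $f$ with
\begin{equation}\label{bad}
\|I_Pf\|_K>e^{\delta(n+\deg f)}\|f\|_K.
\end{equation}
Otherwise we could choose counterexamples of increasing degrees for $\delta=1,\frac12,\frac13,\dots$. They would form a tame sequence, contrary to Theorem~\ref{rigid}. In particular $\Lambda(P,K)\geq e^{\delta n}$.

Let $\Omega=\{z\in\C^m:V_K(z)<\delta\}$. Consider the Banach space of bounded holomorphic functions on $\Omega$ that are real on $\Omega\cap\R^m$. By \eqref{BW} and \eqref{bad}, the norm of $I_P$ as a map from this space to $C(K)$ is at least $e^{\delta n}$. For any sequence $P_n$ as in the theorem, the operators $e^{-\delta n/2}I_{P_n}$ therefore have unbounded norms. By the uniform boundedness principle they are unbounded on some $f$. This proves ii) with $\theta=e^{\delta/2}$.
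\end{proof}

\section{Arbitrary Hyperplanes}\label{arb}

The splitting of Berzolari and Radon does not require parallel hyperplanes. For $m\geq3$ and most convex bodies, however, its very first step already destroys stability.

\begin{proposition}\label{generic}
Let $m\geq3$. There is a set of convex bodies $K\subseteq\R^m$, open and dense in the Hausdorff metric, for which Theorem~\ref{mainT}\,ii) holds with ``layered set'' replaced by ``generic set with $N(m-1,n)$ nodes on some hyperplane''.
\end{proposition}

\begin{proof}
Let $\mathcal H$ be the set of convex bodies $K$ that have a hyperplane $E$, with parallel subspace $E^0$, such that
\begin{equation}\label{chord}
(K-K)\cap E^0=(K\cap E)-(K\cap E).
\end{equation}
Suppose that $K$ has a tame sequence of sets of the stated kind. As before, we may assume that the hyperplanes are $x=\xi_n$ with $\xi_n\to\xi$. The nodes on them are generic in $\R^{m-1}$. Apply Lemma~\ref{local}\,i) with $\omega_n=1$ and with the Chebyshev polynomial of degree $n$ in $u\cdot y$. The resulting $Q$ has the leading form $(u\cdot y)^n$ on every slice. As in Step~2 above, we get $w_x(u)\leq w_\xi(u)$ for all $x$ and $u$, which is \eqref{chord}. Hence for $K\notin\mathcal H$ there is no such tame sequence, and the proof of Theorem~\ref{mainT}\,ii) applies.

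The set $\mathcal H$ is closed, as one sees by passing to the limit in \eqref{chord} for interior points of $K-K$. To show that it has no interior, let $K$ be smooth and strictly convex; such bodies are dense. Approximate $K$ by polytopes $K_i$ in general position, in the sense that no $m+1$ vertices lie on a hyperplane and no $m+2$ vertices lie on two parallel hyperplanes. Suppose that all $K_i$ satisfy \eqref{chord}, with hyperplanes $E_i\to E$.

Let $e\in E^0\cap\partial(K-K)$. It is a limit of points $e_i$ on facets $G_i$ of the polytopes $(K_i-K_i)\cap E_i^0$. Choose a unit vector $u_i$ that is an outer normal of $K_i-K_i$ along $G_i$. Let $F_i^\pm$ be the faces of $K_i$ with outer normals $\pm u_i$. By \eqref{chord}, $G_i\subseteq(F_i^+\cap E_i)-(F_i^-\cap E_i)$, and $\dim G_i=m-2$. If neither face were contained in $E_i$, then $\dim F_i^++\dim F_i^-\geq m$. The two faces would have at least $m+2$ vertices, which is excluded. So one of them has a vertex in $E_i$.

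Each $E_i$ contains at most $m$ vertices. After passing to a subsequence, chosen independently of $e$, these vertices converge to at most $m$ points of $\partial K$. Hence $K-K$ has an outer normal at $e$ that is, up to sign, the normal of $K$ at one of these points. Since $K-K$ is strictly convex, this leaves only finitely many $e$. But $E^0\cap\partial(K-K)$ is infinite for $m\geq3$, a contradiction.
\end{proof}

\section{Applications}\label{app}

\noindent{\bf A1)} \emph{A convex body that is strictly convex, or has a $C^1$ boundary, has stable layered nodes if and only if it is an ellipsoid.} Indeed, suppose that the profile in \eqref{towereq} is positive at an endpoint. Then its slope there is finite, and the tower has a facet with a non-smooth rim. So the profile vanishes at both ends and is, in suitable coordinates, $\sqrt{1-x^2}$. The base is again strictly convex or $C^1$, and induction applies. For example, among the unit balls of the $\ell^p$-norms with $1<p<\infty$ and $m\geq2$, only the Euclidean ball has stable layered nodes.

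\medskip\noindent{\bf A2)} A polytope is a tower only if all its profiles are affine, and it then has at most $2m$ facets. The convex polygons with stable layered nodes are thus exactly the triangles and the trapezoids, including parallelograms. Among the standard three-dimensional finite elements, tetrahedra, parallelepipeds, triangular prisms and pyramids over a parallelogram have stable layered nodes. A quadrilateral without parallel sides and the octahedron have none.

\medskip\noindent{\bf A3)} On a tower, the sets $P_n$ of Section~\ref{suff} satisfy $\Lambda(P_n,K)^{1/n}\to1$. By \cite[Sections~2 and~3]{BBCL} they are therefore asymptotically Fekete, and they equidistribute to the pluripotential equilibrium measure of $K$. In particular, the recursion behind the PIP-SOLVER can approximate every analytic function on a ball or a simplex, in any dimension, at the optimal geometric rate, using only samples from that domain.

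\section{Discussion and Conclusions}\label{conc}

\subsection{Summary}
Decomposing interpolation along parallel hyperplanes is algebraically possible on every domain. On a convex body it can be made stable exactly when the body is a tower. The obstruction comes from the factorization \eqref{qn}, which forces one polynomial to be nearly extremal on a whole interval of slices. The first two terms of its expansion at infinity then determine the axis and the profile of the body. Conversely, these algebraic conditions suffice, because the equilibrium measures of a profile are monotone in two parameters and can be rounded without losing this property.

\subsection{Remaining Problems}
The bound in Theorem~\ref{mainT}\,i) is subexponential, and we do not claim that it is sharp. It is natural to ask whether every tower has layered nodes with Lebesgue constants of polynomial growth. For affine profiles, this would follow from a polynomial bound in Proposition~\ref{nodes}\,ii). The constant $\theta$ in Theorem~\ref{mainT}\,ii) is obtained by compactness, and an estimate in terms of the distance from $K$ to the towers would be useful in practice.

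Our classification concerns parallel hyperplanes. For arbitrary hyperplanes, Proposition~\ref{generic} settles an open and dense set of bodies in dimensions $m\geq3$. The remaining bodies, and the case of arbitrary lines in the plane, are open.

\begin{thebibliography}{99}\small

\bibitem{Ber} L.~Berzolari, \emph{Sulla determinazione di una curva o di una superficie algebrica e su alcune questioni di postulazione}, Lomb. Ist. Rend., 47 (1914).

\bibitem{BBCL} T.~Bloom, L.~P. Bos, J.-P. Calvi, and N.~Levenberg, \emph{Polynomial interpolation and approximation in $\C^d$}, Ann. Polon. Math., 106 (2012); arXiv:1111.6418.

\bibitem{BLM} D.~Burns, N.~Levenberg, and S.~Ma'u, \emph{Pluripotential theory for convex bodies in $\R^N$}, Math. Z., 250 (2005).

\bibitem{BR} V.~S. Buyarov and E.~A. Rakhmanov, \emph{Families of equilibrium measures in an external field on the real axis}, Sb. Math., 190 (1999).

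\bibitem{Cal} J.-P. Calvi and V.~M. Phung, \emph{Lagrange interpolation at real projections of Leja sequences for the unit disk}, Proc. Amer. Math. Soc., 140 (2012).

\bibitem{CCS} A.~Chkifa, A.~Cohen, and C.~Schwab, \emph{High-dimensional adaptive sparse polynomial interpolation and applications to parametric PDEs}, Found. Comput. Math., 14 (2014).

\bibitem{Dub} M.~Dubiner, \emph{Spectral methods on triangles and other domains}, J. Sci. Comput., 6 (1991).

\bibitem{ELR} G.~Ewald, D.~G. Larman, and C.~A. Rogers, \emph{The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space}, Mathematika, 17 (1970).

\bibitem{For} F.~Forelli, \emph{Pluriharmonicity in terms of harmonic slices}, Math. Scand., 41 (1977).

\bibitem{GS} M.~Gasca and T.~Sauer, \emph{Polynomial interpolation in several variables}, Adv. Comput. Math., 12 (2000).

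\bibitem{GR} R.~B. Guenther and E.~L. Roetman, \emph{Some observations on interpolation in higher dimensions}, Math. Comp., 24 (1970).

\bibitem{HCHS} M.~Hecht, B.~L. Cheeseman, K.~B. Hoffmann, and I.~F. Sbalzarini, \emph{A quadratic-time algorithm for general multivariate polynomial interpolation}, arXiv:1710.10846 (2017).

\bibitem{HGMSS} M.~Hecht, K.~Gonciarz, J.~Michelfeit, V.~Sivkin, and I.~F. Sbalzarini, \emph{Multivariate interpolation in unisolvent nodes -- lifting the curse of dimensionality}, arXiv:2010.10824 (2020).

\bibitem{HH} P.-A. Hofmann and M.~Hecht, \emph{Multivariate Lebesgue bounds for Leja-type lower grids}, arXiv:2610.40177 (2026).

\bibitem{Hor} L.~H\"ormander, \emph{Notions of Convexity}, Birkh\"auser, 1994.

\bibitem{Isa} T.~Isaac, \emph{Recursive, parameter-free, explicitly defined interpolation nodes for simplices}, arXiv:2002.09421 (2020).

\bibitem{Kli} M.~Klimek, \emph{Pluripotential Theory}, Oxford University Press, 1991.

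\bibitem{Koo} T.~Koornwinder, \emph{Two-variable analogues of the classical orthogonal polynomials}, in Theory and Application of Special Functions, Academic Press, 1975.

\bibitem{OX} S.~Olver and Y.~Xu, \emph{Orthogonal polynomials in and on a quadratic surface of revolution}, Math. Comp., 89 (2020).

\bibitem{Rad} J.~Radon, \emph{Zur mechanischen Kubatur}, Monatsh. Math., 52 (1948).

\bibitem{ST} E.~B. Saff and V.~Totik, \emph{Logarithmic Potentials with External Fields}, Springer, 1997.

\bibitem{Sar} Y.~Sarantopoulos, \emph{Bounds on the derivatives of polynomials on Banach spaces}, Math. Proc. Cambridge Philos. Soc., 110 (1991).

\end{thebibliography}
\end{document}
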